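# Limits of the Strong Hyper Markov Property for Gaussian Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong hyper Markov priors allow a decomposable graphical model to be updated one clique at a time. For Gaussian functional data, Zhu, Strawn and Dunson established this property for the hyper-inverse-Wishart process with a scale of finite rank. We ask how far any prior can go beyond that result. Consider the centered Gaussian Markov laws that have injective marginal covariances and are equivalent to the product of their marginals. If the graph has an edge, we prove that the total variation support of every strong hyper Markov prior is nowhere dense among these laws. No density, moment or invariance condition is placed on the prior. We also give an explicit one-parameter exponential family that meets each such support in only finitely many points. For one-parameter exponential families that pass through independence, on a connected graph with injective edge interactions, we find the exact boundary. Some strong hyper Markov prior supports the family if and only if the family splits into independent finite-dimensional blocks, and a product of hyper-inverse-Wishart laws then suffices.

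## 1. Introduction

Bayesian inference in a decomposable graphical model is tractable when the prior decomposes together with the likelihood. Dawid and Lauritzen (1993) formalized this requirement as the strong hyper Markov property: across each decomposition of the graph, the marginal distribution and the conditional distribution are independent a priori. For Gaussian vectors the requirement excludes no parameter values, because the hyper-inverse-Wishart law satisfies it and charges every open subset of the model.

Zhu, Strawn and Dunson (2016) carried this theory over to random functions. They constructed a hyper-inverse-Wishart process and proved that it is strong hyper Markov and conjugate when its scale has finite rank (their Proposition 2 and Theorem 2). Under that assumption all curves lie in one finite-dimensional space. Other approaches to functional graphs use truncated scores (Qiao, Guo and James 2019), partial separability (Zapata, Oh and Petersen 2022), or a likelihood relative to the product of the marginal laws (Waghmare, Masak and Panaretos 2023). Heinz (2009) studied nonparametric hyper Markov laws built from Dirichlet processes. One might hope that a different prior would keep the strong hyper Markov property while covering an infinite-dimensional Gaussian model.

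The closest results on this question are finite-dimensional characterizations. For priors with densities, Geiger and Heckerman (2002) showed that parameter independence on a complete graph forces a Wishart precision when there are at least three scalar variables. With two variables, an arbitrary function of the off-diagonal entry may multiply the density. Massam and Wesołowski (2006) treated blocks of variables through the Matsumoto–Yor property, whose matrix version was studied by Letac and Wesołowski (2000) and Kołodziejek (2017). These matrix characterizations assume Lebesgue densities, which are unavailable for operators. They also cannot be applied to truncations of a functional prior, since truncating the conditioning curve need not preserve parameter independence.

In this paper we show that a single edge already rules out such a prior. We work with centered Gaussian laws that have injective marginal covariances and are equivalent to the product of their marginals. Support refers to total variation, or equivalently for these laws, to Kullback–Leibler neighborhoods. Suppose that a strong hyper Markov prior allows the strength of an interaction with dense range to vary. We prove that the marginal covariance at that node must then consist of a known part and finite-dimensional blocks in fixed positions (Theorem 1). It follows that every support is nowhere dense (Theorem 2). For connected graphs and injective edge interactions, we determine which one-parameter exponential families through independence can be supported (Theorem 3). For these families, finite rank can be relaxed to a direct sum of finite-rank pieces, and no further.

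To our knowledge, these are the first restrictions that apply to all strong hyper Markov priors on Gaussian random functions. The proof adapts two earlier ideas. We represent a conditional prior by a random continued fraction, as Letac and Seshadri (1983) and Bernadac (1995) did for generalized inverse Gaussian laws. Analytic continuation in the interaction strength then yields a linearity property of the kind studied by Diaconis and Ylvisaker (1979). From linearity we obtain a Jordan algebra, in the spirit of Casalis (1991), and compactness splits this algebra into finite-dimensional pieces.

## 2. Strong Hyper Markov Laws for Multivariate Functional Data

### 2.1 Review of Hyper Markov Laws

Let $G$ be a decomposable graph on $V=\{1,\dots,p\}$. A pair $(A,B)$ is a *decomposition* if $A\cup B=V$ and $A\cap B$ is complete and separates $A$ from $B$. In particular, $(\{i\},V)$ is a decomposition for every $i$.

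Let $\mathbf f=(f_1,\dots,f_p)$, where $f_j$ takes values in a separable, infinite-dimensional space $L^2(T_j)$. A *prior* is the distribution $\Pi$ of a random centered Gaussian law $P$ for $\mathbf f$ that is Markov over $G$. We write $P_A$ for the marginal law of $\mathbf f_A$.

*Definition 1.* The prior is *strong hyper Markov* if the following holds for every decomposition $(A,B)$. On some probability space carrying $P$, there are a $\sigma$-field $\mathcal G$ independent of $P_A$ and a Markov kernel $\kappa(\omega,\mathbf f_A;d\mathbf f_{V\setminus A})$, jointly measurable for $\mathcal G$ and the Borel sets, such that $P=P_A\otimes\kappa$ almost surely.

This is the definition of Dawid and Lauritzen (1993), with a free choice of the version of the conditional distribution. Our negative results use only the decompositions $(\{i\},V)$.

### 2.2 Equivalent Gaussian Processes and the Support of a Prior

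Let $\mathcal P_G$ be the set of centered Gaussian laws that are Markov over $G$, have an injective covariance at each node, and are equivalent to the product of their marginals. The last condition is also used by Waghmare, Masak and Panaretos (2023). When it fails, one observation distinguishes the law from the product of its marginals without error.

Fix a product $P_0=\bigotimes_jP_{0j}$ of centered Gaussian laws with injective covariances. Let $\xi_j=(\xi_{jk})_{k\ge1}$ be the standardized principal component scores of $f_j$ under $P_{0j}$. Put $\mathcal H_j=\ell^2$ and $\mathcal H=\bigoplus_j\mathcal H_j$. On any of these spaces, let $\mathcal K$ denote the positive, boundedly invertible operators that differ from the identity by a Hilbert–Schmidt operator.

By the Feldman–Hájek theorem (Bogachev 1998), a centered Gaussian law is either singular or equivalent to $P_0$. It is equivalent exactly when the covariance $\Sigma$ of $(\xi_1,\dots,\xi_p)$ belongs to $\mathcal K$. We denote this equivalence class by $[P_0]$ and write $P_K$ for its member with precision $K=\Sigma^{-1}$. The conditional covariance of $\xi_A$ given the other nodes is $(K_{AA})^{-1}$. Hence $P_K$ is Markov over $G$ exactly when $K_{ij}=0$ for distinct nonadjacent $i,j$.

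If $\lambda_k$ are the eigenvalues of $K^{-1/2}K'K^{-1/2}$, then
$$
\mathrm{KL}(P_K\|P_{K'})=\frac12\sum_k(\lambda_k-1-\log\lambda_k),\qquad
\int\sqrt{dP_K\,dP_{K'}}=\prod_k\Big(\frac{2\sqrt{\lambda_k}}{1+\lambda_k}\Big)^{1/2}.\tag{1}
$$
Thus total variation, Kullback–Leibler divergence and the Hilbert–Schmidt distance between precisions define the same neighborhoods in $[P_0]$.

*Definition 2.* The *support* $\operatorname{supp}\Pi$ is the set of laws all of whose total variation neighborhoods have positive prior probability.

For a law in $\mathcal P_G$, membership in the support is the prior positivity condition of Schwartz (1965). If it fails, a posterior obtained from Bayes' formula gives probability zero to a fixed neighborhood of that law, whatever the sample size.

### 2.3 The Structure of Strong Hyper Markov Laws

We first describe a simple way to obtain infinite rank. A *splitting* is a family of orthogonal decompositions $\mathcal H_j=\bigoplus_{k\ge1}\mathcal H_{jk}$, $j\in V$, into finite-dimensional subspaces. An operator $K$ *respects* the splitting if $K_{ij}\mathcal H_{jk}\subset\mathcal H_{ik}$ for all $i,j,k$. The scores belonging to different values of $k$ are then independent under $P_K$.

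*Proposition 1.* For every splitting there is a strong hyper Markov prior, concentrated on $[P_0]$, whose support consists of all $P_K\in[P_0]\cap\mathcal P_G$ such that $K$ respects the splitting.

The prior is a product of finite-dimensional hyper-inverse-Wishart laws. Tank, Foti and Fox (2015) used a similar product over Fourier frequencies, and the resulting model is a block version of partial separability. Our main theorem shows that blocks of this kind are forced.

For $P\in[P_0]$ and $i\ne j$, let $X_{ij}(P):\mathcal H_j\to\mathcal H_i$ be the off-diagonal block of the precision of the pair $(\xi_i,\xi_j)$. It vanishes exactly when $f_i$ and $f_j$ are independent.

*Definition 3.* A Hilbert–Schmidt operator $y$ is a *direction* of $\Pi$ on $(i,j)$ if there are laws $P_n\in\operatorname{supp}\Pi\cap[P_0]$ and distinct nonzero numbers $t_n$ such that either

1. $t_n\to0$ and $X_{ij}(P_n)/t_n\to y$ in operator norm, or
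2. $(t_n)$ is bounded and $X_{ij}(P_n)=t_ny$ for all $n$.

*Theorem 1.* Let $\Pi$ be strong hyper Markov.

(a) Suppose that, for some $j\neq i$, $\Pi$ has a direction on $(i,j)$ with dense range. Then there are an operator $D_i\in\mathcal K$ and a countable orthogonal decomposition
$$
\mathcal H_i=E_i^0\oplus\bigoplus_{\tau>0}E_i^\tau,\qquad \dim E_i^\tau<\infty\quad(\tau>0),
$$
depending only on $\Pi$, $P_0$ and $i$, with the following property. For every law in $\operatorname{supp}\Pi\cap[P_0]$, the operator $D_i^{-1}\Sigma_{ii}D_i^{-1}$ leaves each $E_i^\tau$ invariant and equals the identity on $E_i^0$.

(b) If the hypothesis of (a) holds at two nodes $i$ and $j$, then every direction $y$ on $(i,j)$ satisfies $D_iyD_jE_j^\tau\subset E_i^\tau$ for all $\tau\ge0$.

The label $\tau$ has a familiar meaning. For an inverse-Wishart block with parameter $\delta>2$, the quantity that defines it in the proof equals $2/(\delta-2)$. Interacting blocks must share this number, and only finitely many coordinates can share any one positive value.

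## 3. Consequences for Bayesian Posterior Inference

The first consequence concerns the whole model.

*Theorem 2.* Let $G$ be decomposable. If $G$ has an edge, then for every strong hyper Markov prior $\Pi$ the set $\operatorname{supp}\Pi\cap\mathcal P_G$ is nowhere dense in $\mathcal P_G$ in total variation. If $G$ has no edge, some strong hyper Markov prior supports a nonempty open subset of $\mathcal P_G$.

The obstruction is already present in models with one unknown parameter. Let $H$ be a self-adjoint Hilbert–Schmidt operator on $\mathcal H$ with $H_{ij}=0$ for distinct nonadjacent $i,j$. Consider the exponential family
$$
P^t=P_{I+tH},\qquad t\in\Theta=\{t\in\mathbb R:I+tH\in\mathcal K\}.\tag{2}
$$
It passes through independence at $t=0$.

*Theorem 3.* Let $G$ be connected and decomposable, with $p\ge2$. Suppose that $H_{ij}$ and $H_{ji}$ are injective for every edge $\{i,j\}$. The following are equivalent.

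(a) Some strong hyper Markov prior supports $P^{t_n}$ for a sequence of nonzero $t_n\to0$.

(b) Some strong hyper Markov prior supports $P^t$ for every $t\in\Theta$.

(c) $H$ respects a splitting.

If $G$ is a tree, these are also equivalent to the following.

(d) Some strong hyper Markov prior supports $P^t$ for infinitely many $t$ in a bounded set.

The prior in Theorem 3 may be chosen with full knowledge of $P_0$ and $H$.

## 4. An Example with Two Brownian Motions

Let $P_0$ be the law of independent Brownian motions on $[0,1]$, and suppose that nodes 1 and 2 are adjacent. For $|t|\le1$ define
$$
\frac{dP^t}{dP_0}\propto\exp\Big\{-t\sum_{k\ge1}2^{-k}\xi_{1k}\xi_{2k}-\frac t2\Big(\sum_{k\ge1}2^{-k}\xi_{1k}\Big)^2\Big\}.\tag{3}
$$

*Corollary 1.* Let $G$ be any decomposable graph containing the edge $\{1,2\}$. The support of a strong hyper Markov prior contains only finitely many of the laws (3).

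Thus, for each such prior and all but finitely many $t$, Bayes' formula is inconsistent in total variation at $P^t$. If either term in the exponent is deleted, or if both sums are truncated, Proposition 1 gives a strong hyper Markov prior that supports the entire family. In particular, geometric decay of the coefficients does not remove the obstruction.

## 5. Discussion

For Gaussian vectors, the strong hyper Markov property is compatible with full support. In the model $\mathcal P_G$ the two are incompatible once $G$ has an edge. A fixed prior that covers an open part of this model must therefore couple the marginal law at some node with the conditional law of the remaining curves.

Our results concern support in total variation and Kullback–Leibler divergence. They do not address weaker topologies, or procedures that change the prior with the sample size. They also do not assert that the graph is selected incorrectly, since a prior that misses the true law may still favor the true graph. Finally, our argument varies the interaction along a ray or near zero. For a law that is singular with respect to the product of its marginals, this can leave the equivalence class, and we do not treat that case.

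## Appendix: Proofs

### A. Definitions

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, $x^T$ for the adjoint and $\preceq$ for the order of quadratic forms. Let $\mathcal S$ be the Hilbert space of self-adjoint Hilbert–Schmidt operators on $\ell^2$, with $\langle a,b\rangle=\operatorname{tr}(ab)$. Let $\mathcal F$ be the cone of positive semidefinite operators of finite rank. Its span is dense in $\mathcal S$. For $\theta\in\mathcal F$ we also write $\langle\theta,W\rangle=\operatorname{tr}(\theta W)$ when $W$ is merely bounded.

For a random $W\in\mathcal K$ and $\theta\in\mathcal F$, define
$$
\mathrm E_\theta(\cdot)=\frac{\mathrm E(\,\cdot\;e^{-\langle\theta,W\rangle})}{\mathrm E\,e^{-\langle\theta,W\rangle}},\qquad s(\theta)=\mathrm E_\theta W^{-1},\qquad m(\theta)=\mathrm E_\theta W.
$$
For the marginal precision $W_i=\Sigma_{ii}^{-1}$ we write $s_i$ in place of $s$.

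### B. Proof of Proposition 1

Choose orthonormal bases adapted to the splitting. The corresponding scores are defined $P_0$-almost everywhere and determine the curves, so they serve as coordinates for every law in $[P_0]$.

For each $k$, replace node $j$ by a clique of $\dim\mathcal H_{jk}$ scalar variables, joining two cliques completely when their nodes are adjacent. The resulting graph is decomposable. Give its covariance the hyper-inverse-Wishart law with parameter $\delta_k$ and scale $\delta_kI$, independently over $k$. This law is strong hyper Markov, and its precision $K_k$ has a positive density on the positive definite matrices with the prescribed zeros (Dawid and Lauritzen 1993, Section 7).

As $\delta_k\to\infty$, the clique covariances tend to the identity in probability, and hence so does $K_k$. Choose $\delta_k$ so that
$$
\Pr(\|K_k-I\|_2>2^{-k})\le2^{-k}.
$$
By the Borel–Cantelli lemma, $K=\bigoplus_kK_k\in\mathcal K$ almost surely.

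For a decomposition $(A,B)$, let $\mathcal G$ be generated by the conditional laws in all the blocks, and let $\kappa$ be their product. Then $\mathcal G$ is independent of the collection of block marginals on $A$, and so of $P_A$.

The set in the statement is closed and has probability one. Given one of its members, the first $n$ blocks are arbitrarily close to its first $n$ blocks with positive probability. Independently, with positive probability, $\|K_k-I\|_2\le2^{-k}$ for all $k>n$. Taking $n$ large shows that this member lies in the support. $\square$

### C. Lemma 1 and Proof

*Lemma 1.* Let $\Pi$ be strong hyper Markov with $\Pi([P_0])>0$. Put $L(P)=\mathrm{KL}(P_0\|P)$ and
$$
\Pi^*(dP)\propto e^{-6L(P)}\,\Pi(dP).
$$
Then $\Pi^*$ is concentrated on $[P_0]$ and has support $\operatorname{supp}\Pi\cap[P_0]$. Under $\Pi^*$,
$$
\mathrm E\|W_i-I\|_2^2+\mathrm E\|W_i^{-1}-I\|_2^2<\infty.\tag{4}
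$$
Moreover, if $\left(\begin{smallmatrix}A&X\\X^T&B\end{smallmatrix}\right)$ is the precision of $(\xi_i,\xi_j)$, then under $\Pi^*$
$$
\begin{aligned}
W_i&=A-XB^{-1}X^T\ \text{ is independent of }(X,B),\\
W_j&=B-X^TA^{-1}X\ \text{ is independent of }(X,A).
\end{aligned}\tag{5}
$$

*Proof.* The weight $e^{-6L}$ is bounded, is positive on $[P_0]$, and vanishes elsewhere. This gives the first assertion.

By (1), $\|\Sigma\|\le e^{2L+1}$. Since $\lambda-1-\log\lambda\ge c\min\{|\lambda-1|^2,|\lambda-1|\}$, we also have $\|K-I\|_2\le C(1+L)$. Furthermore,
$$
\|W_i^{-1}-I\|_2\le\|\Sigma\|\,\|K-I\|_2,\qquad \|W_i-I\|_2\le\|K\|\,\|W_i^{-1}-I\|_2 .
$$
Both quantities are therefore at most $C'e^{3L}$, which proves (4).

Take $\mathcal G$ and $\kappa$ from Definition 1 for the decomposition $(\{i\},V)$. The chain rule for relative entropy gives
$$
L(P)=\mathrm{KL}(P_{0i}\|P_i)+\mathrm{KL}(P_0\|P_{0i}\otimes\kappa).
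$$
The weight is thus a function of $P_i$ times a $\mathcal G$-measurable function. Consequently $P_i$ and $\mathcal G$ remain independent after reweighting.

For $P\in[P_0]$, the conditional law of $\xi_j$ given $\xi_i$ has mean $-B^{-1}X^T\xi_i$ and covariance $B^{-1}$. Each coordinate of the mean is a series that converges in both $L^2(P_i)$ and $L^2(P_{0i})$. Because $P_i$ and $P_{0i}$ are equivalent, the two limits agree, and the same description of $\kappa$ holds $P_{0i}$-almost everywhere. Under $P_{0i}\otimes\kappa$ we therefore have
$$
\operatorname{cov}(\xi_j,\xi_i)=-B^{-1}X^T,\qquad \operatorname{cov}(\xi_j)=B^{-1}+B^{-1}X^TXB^{-1}.
$$
These operators determine $(X,B)$, so $(X,B)$ agrees almost surely with a $\mathcal G$-measurable variable. Since $W_i$ is a function of $P_i$, the first line of (5) follows. The second follows by symmetry. $\square$

From now on, expectations involving $W_i$ are taken under $\Pi^*$. This law does not depend on the pair $(i,j)$.

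### D. Lemma 2 and Proof

*Lemma 2.* Let $y$ be a direction on $(i,j)$ of a strong hyper Markov prior. Then, for all $\theta,\sigma\in\mathcal F$,
$$
\big\langle\sigma,\;y^T\{s_i(\theta)-s_i(0)\}y\big\rangle=\big\langle\theta,\;y\{s_j(\sigma)-s_j(0)\}y^T\big\rangle.\tag{6}
$$

*Proof.* Let $U_0,U_1,\dots$ be copies of $W_i$ and let $U_0',U_1',\dots$ be copies of $W_j$, all independent. Fix $\theta,\sigma\in\mathcal F$.

*Step 1: a continued fraction.* For a Hilbert–Schmidt operator $x$ and a positive invertible $A$, put
$$
F_n(A)=U_n+x\,(U_n'+x^TA^{-1}x)^{-1}x^T .
$$
Let $d(A,A')$ be the least $d\ge0$ such that $A'\preceq(1+d)A$ and $A\preceq(1+d)A'$. Suppose that $\|x\|\le\rho$, and set $r_n=\rho^2\|U_n^{-1}\|\,\|U_n'^{-1}\|$.

Write $F_n(A)=U_n+Y$ and $F_n(A')=U_n+Y'$. Then $0\preceq Y,Y'\preceq r_nU_n$. Since inversion preserves $d$, we also have $Y'\preceq\{1+d(A,A')\}Y$, and likewise with $Y$ and $Y'$ exchanged. Using $Y\preceq\frac{r_n}{1+r_n}(U_n+Y)$, we obtain
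$$
d\{F_n(A),F_n(A')\}\le\min\Big\{r_n,\ \frac{r_n}{1+r_n}\,d(A,A')\Big\}.
$$

The ranges of the maps $F_1\circ\cdots\circ F_n$ are nested and lie between $U_1$ and $(1+r_1)U_1$. Their $d$-diameters are at most $r_n\prod_{k<n}r_k/(1+r_k)$. These bounds have summable expectations by (4) and independence, so they tend to zero almost surely. Hence $F_1\circ\cdots\circ F_n(A)$ converges in norm to a limit $A(x)$, uniformly in the starting point and in $\|x\|\le\rho$.

It follows that $A(x)$ is continuous in $x$. Starting from an independent random $A$ shows that any law invariant under the random map $F_1$ equals the law of $A(x)$. Define $B(x)$ in the same way, exchanging $U_n$ with $U_n'$ and $x$ with $x^T$.

*Step 2: two formulas for one Laplace transform.* Define
$$
\begin{aligned}
J_1(x)&=\mathrm E\exp\{-\langle\theta,A(x)\rangle-\langle\sigma,U_0'+x^TA(x)^{-1}x\rangle\},\\
J_2(x)&=\mathrm E\exp\{-\langle\theta,U_0+xB(x)^{-1}x^T\rangle-\langle\sigma,B(x)\rangle\}.
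\end{aligned}
$$
Both functions are even, and they are continuous by bounded convergence.

Condition on $X=x$ in (5). For almost every $x$, the operators $W_i$ and $W_j$ keep their unconditional laws, $W_i$ is independent of $B$, and $W_j$ is independent of $A$. The equations
$$
A=W_i+xB^{-1}x^T,\qquad B=W_j+x^TA^{-1}x
$$
show that the conditional law of $A$ is invariant under $F_1$. By Step 1 it is the law of $A(x)$. Similarly, the conditional law of $B$ is that of $B(x)$. Both $J_1(x)$ and $J_2(x)$ therefore equal $\mathrm E(e^{-\langle\theta,A\rangle-\langle\sigma,B\rangle}\mid X=x)$. By continuity,
$$
J_1\{X_{ij}(P)\}=J_2\{X_{ij}(P)\}\qquad\text{for every }P\in\operatorname{supp}\Pi\cap[P_0].\tag{7}
$$

*Step 3: continuation along a ray.* We show that $z\mapsto J_l(\sqrt z\,y)$, defined for $z>0$ and $l=1,2$, extends holomorphically to $\operatorname{Re}z>0$. Complexify the spaces. In the finite continued fractions started at $I$, use the maps
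$$
B\mapsto U_n+z\,yB^{-1}y^T,\qquad A\mapsto U_n'+z\,y^TA^{-1}y .
$$

Let $C_z=\{a+bz:a,b\ge0\}$. This convex cone lies in the closed right half-plane and satisfies $z\overline{C_z}=C_z$, where the bar denotes complex conjugation. Suppose that $B=U_n'+Y$ and that the quadratic form of $Y$ takes values in $C_z$. Then $\operatorname{Re}B\succeq U_n'$, so $B$ is invertible. The quadratic form of $B^{-1}$ takes values in $\overline{C_z}$, and hence that of $z\,yB^{-1}y^T$ takes values in $C_z$. The same reasoning applies to the other map.

By induction, all the finite continued fractions are holomorphic in $z$, and the corresponding integrands in $J_1$ and $J_2$ have modulus at most one. Their expectations are uniformly bounded holomorphic functions, which converge for $z>0$ by Step 1. Vitali's theorem gives the required extensions.

In case 2 of Definition 3, the numbers $t_n^2$ have an accumulation point in $[0,\infty)$. If it is zero, case 1 applies to a subsequence. Otherwise (7) and the identity theorem give $J_1(ty)=J_2(ty)$ for all real $t$. Thus, in every case, there are nonzero $\epsilon_n\to0$ and operators $y_n\to y$ such that
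$$
J_1(\epsilon_ny_n)=J_2(\epsilon_ny_n).\tag{8}
$$

*Step 4: expansion at zero.* For $x=\epsilon_ny_n$, we have $A(x)=U_1+\epsilon_n^2y_nR_ny_n^T$, where $0\preceq R_n\preceq U_1'^{-1}$ and $R_n\to U_1'^{-1}$. Also $0\preceq A(x)^{-1}\preceq U_1^{-1}$ and $A(x)^{-1}\to U_1^{-1}$. Using (4) and the inequality $0\le1-e^{-u}\le u$ for $u\ge0$, dominated convergence gives
$$
\frac{J_1(0)-J_1(\epsilon_ny_n)}{\epsilon_n^2\,J_1(0)}\longrightarrow\langle\theta,y\,s_j(0)\,y^T\rangle+\langle\sigma,y^Ts_i(\theta)\,y\rangle .
$$
Here the first term contains $s_j(0)$ because $U_1'$ is independent of the weight $e^{-\langle\theta,U_1\rangle-\langle\sigma,U_0'\rangle}$. The corresponding limit for $J_2$ is
$$
\langle\theta,y\,s_j(\sigma)\,y^T\rangle+\langle\sigma,y^Ts_i(0)\,y\rangle .
$$
Since $J_1(0)=J_2(0)$, equation (8) shows that the two limits coincide. This is (6). $\square$

### E. Lemma 3 and Proof

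*Lemma 3.* Let $W\in\mathcal K$ be random and satisfy the moment bound (4). Suppose that $s(0)=I$ and
$$
s(\epsilon\theta)-I=\epsilon\{s(\theta)-I\}\qquad(\epsilon>0,\ \theta\in\mathcal F).
$$
Then $s(\theta)=I+\mathcal T\theta$ for a compact, self-adjoint, positive semidefinite operator $\mathcal T$ on $\mathcal S$.

For $\tau>0$, let $\mathcal A_\tau=\ker(\mathcal T-\tau)$, and let $E^\tau$ be the span of the ranges of the members of $\mathcal A_\tau$. The spaces $E^\tau$ are finite-dimensional and mutually orthogonal, and the orthogonal projection onto $E^\tau$ belongs to $\mathcal A_\tau$. Finally, $W-I\in\bigoplus_{\tau>0}\mathcal A_\tau$ almost surely.

*Proof.* *Step 1: the mean of $W$.* By (4), the functions $s$ and $m$ may be differentiated under the expectation, from the right, in directions $h\in\mathcal F$. Letting $\epsilon\downarrow0$ in the hypothesis gives $s(\theta)=I+\mathcal T\theta$, where
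$$
\mathcal Th=-\mathrm E\{(W^{-1}-I)\langle h,W-N\rangle\},\qquad N=\mathrm EW\in\mathcal K .
$$
This formula defines a bounded operator on $\mathcal S$. Differentiating at a general $\theta$ gives
$$
-\mathrm E_\theta\big[\{W^{-1}-s(\theta)\}\langle h,W-m(\theta)\rangle\big]=\mathcal Th .
$$
Thus the covariance under $\mathrm E_\theta$ between any entry of $W^{-1}$ and any entry of $W$ does not depend on $\theta$.

Now sum over the inner index of the matrix product. The sum converges absolutely by (4), and we find that
$$
\mathrm E_\theta\big[\{W^{-1}-s(\theta)\}\{W-m(\theta)\}\big]=I-s(\theta)m(\theta)\tag{9}
$$
is constant. Hence $s(\theta)m(\theta)=N$. All three operators are self-adjoint, so $s(\theta)$ commutes with $m(\theta)$ and therefore with $N$. It follows that $N$ commutes with every operator in the range of $\mathcal T$.

*Step 2: a commutation relation.* Let $\mathcal C_\theta$ be the covariance operator of the $\mathcal S$-valued variable $W-I$ under $\mathrm E_\theta$, and put $\mathcal C=\mathcal C_0$. These operators are self-adjoint, positive semidefinite and trace class. Differentiating $m(\theta)=s(\theta)^{-1}N$ yields
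$$
\mathcal Ch=N\,\mathcal Th,\qquad \mathcal C_\theta h=s(\theta)^{-1}(\mathcal Ch)\,s(\theta)^{-1},\tag{10}
$$
first for $h\in\mathcal F$ and then for all $h\in\mathcal S$.

The map $h\mapsto s(\theta)^{-1}hs(\theta)^{-1}$ is self-adjoint on $\mathcal S$. By (10), its product with $\mathcal C$ is self-adjoint, so the two commute. Replace $\theta$ by $\epsilon\theta$ and differentiate at $\epsilon=0$. With the notation $\mathcal L_ah=ah+ha$, linearity and continuity give
$$
\mathcal C\mathcal L_a=\mathcal L_a\mathcal C\qquad\text{for all }a\in\overline{\operatorname{ran}\mathcal T}.\tag{11}
$$

*Step 3: $\mathcal T$ is self-adjoint.* Let $\mathcal J=\overline{\operatorname{ran}\mathcal C}$, and let $(e_\alpha)$ be an orthonormal basis of $\mathcal J$ consisting of eigenvectors of $\mathcal C$. Almost surely $W-N\in\mathcal J$. Expanding $W-N$ in this basis in (9), at $\theta=0$, gives
$$
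N-I=\sum_\alpha(\mathcal Te_\alpha)\,e_\alpha .
$$
The series converges in Hilbert–Schmidt norm by (10), since $\mathcal C$ is trace class.

By (10), $\mathcal Te_\alpha$ is a positive multiple of $N^{-1}e_\alpha$, and $e_\alpha$ commutes with $N$. Each summand therefore equals $\frac12\mathcal L_{\mathcal Te_\alpha}e_\alpha$, which lies in $\mathcal J$ by (11). Hence $N-I\in\mathcal J$, and so
$$
W-I\in\mathcal J\ \text{ almost surely},\qquad I-N^{-1}\in N^{-1}\mathcal J=\overline{\operatorname{ran}\mathcal T}.
$$

By (11), $\mathcal C$ commutes with the positive invertible operator $\mathcal L_{N^{-1}}$. By (10), $\mathcal T=\frac12\mathcal L_{N^{-1}}\mathcal C$. Thus $\mathcal T$ is compact, self-adjoint and positive semidefinite, and
$$
\mathcal J=\overline{\operatorname{ran}\mathcal T}=\bigoplus_{\tau>0}\mathcal A_\tau .
$$
Every $a\in\mathcal J$ commutes with $N$. Therefore $\mathcal L_a$ commutes with both $\mathcal L_{N^{-1}}$ and $\mathcal C$, and hence with $\mathcal T$.

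*Step 4: finite blocks.* Each $\mathcal A_\tau$ is finite-dimensional and invariant under $\mathcal L_a$ for $a\in\mathcal J$. If $a\in\mathcal A_\tau$, then all positive powers of $a$ lie in $\mathcal A_\tau$, so $a$ satisfies a nonzero polynomial. A compact self-adjoint operator with this property has finite rank. Hence $E^\tau$ is finite-dimensional.

If $a_1,\dots,a_r$ is a basis of $\mathcal A_\tau$, then $\sum_la_l^2\in\mathcal A_\tau$ has range $E^\tau$. The projection onto $E^\tau$ is a polynomial in this operator without constant term, so it belongs to $\mathcal A_\tau$.

Finally, let $a\in\mathcal A_\tau$ and $b\in\mathcal A_{\tau'}$ with $\tau\ne\tau'$. Then $ab+ba\in\mathcal A_\tau\cap\mathcal A_{\tau'}=\{0\}$, which implies $a^2b=ba^2$. The same argument applied to $a^2$ gives $a^2b+ba^2=0$. Thus $a^2b=0$, so $ab=0$. This proves $E^\tau\perp E^{\tau'}$. $\square$

### F. Proof of Theorem 1

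The existence of a direction implies $\Pi([P_0])>0$, so Lemma 1 applies. For each node $l$, put $D_l=s_l(0)^{1/2}\in\mathcal K$. Replace $W_l$ by $\widetilde W_l=D_lW_lD_l$, and replace a direction $y$ on $(i,j)$ by $\tilde y=D_iyD_j$. The moment bound (4) is preserved. The new mean functions are
$$
\tilde s_l(\theta)=D_l^{-1}s_l(D_l\theta D_l)D_l^{-1}.
$$
They satisfy $\tilde s_l(0)=I$, and (6) holds for $\tilde s_i$, $\tilde s_j$ and $\tilde y$.

(a) Take $\sigma=uu^T$ in (6). The right side is linear in $\theta$. Hence the quadratic form of
$$
\tilde s_i(\epsilon\theta)-I-\epsilon\{\tilde s_i(\theta)-I\}
$$
vanishes at $\tilde yu$ for every $u$. These vectors are dense, so the operator is zero, and Lemma 3 applies to $\widetilde W_i$. Denote the resulting operator and subspaces by $\mathcal T_i$ and $E_i^\tau$, and let $E_i^0$ be the orthogonal complement of their sum.

Almost surely, $\widetilde W_i$ leaves every $E_i^\tau$ invariant and is the identity on $E_i^0$. The same holds for its inverse $D_i^{-1}\Sigma_{ii}D_i^{-1}$. This is a closed condition, so it holds throughout the support of $\Pi^*$.

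(b) Since $\mathcal T_i$ is self-adjoint, equation (6) becomes
$$
\mathcal T_i(\tilde y\sigma\tilde y^T)=\tilde y\,(\mathcal T_j\sigma)\,\tilde y^T\qquad(\sigma\in\mathcal F).
$$
For $\tau>0$, take $\sigma$ to be the projection onto $E_j^\tau$. Then $\mathcal T_j\sigma=\tau\sigma$, so $\tilde y\sigma\tilde y^T\in\ker(\mathcal T_i-\tau)$. Its range, which is $\tilde yE_j^\tau$, is therefore contained in $E_i^\tau$. By symmetry, $\tilde y^TE_i^\tau\subset E_j^\tau$ for all $\tau>0$. Taking orthogonal complements gives $\tilde yE_j^0\subset E_i^0$. $\square$

### G. Proof of Theorem 2

Let $\{i,j\}$ be an edge. The support is closed, so it suffices to show that it contains no nonempty open subset of $\mathcal P_G$. Suppose that it contains a neighborhood of $P\in\mathcal P_G$. Take $P_0$ to be the product of the marginals of $P$, and write $P=P_K$.

The support contains $P_{K+\Delta}$ for every self-adjoint $\Delta$ that is supported on $\mathcal H_i\oplus\mathcal H_j$ and has sufficiently small Hilbert–Schmidt norm. By the Schur complement formula, this perturbation changes the precision of $(\xi_i,\xi_j)$ by exactly $\Delta$. Hence the values of $X_{ij}$ on the support contain an open Hilbert–Schmidt ball.

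This ball contains an operator $y$ with dense range. Indeed, take a finite-rank member and add a small Hilbert–Schmidt operator that vanishes on the orthogonal complement of its kernel and maps its kernel onto a dense subspace of the orthogonal complement of its range. The ball also contains $ty$ for all $t$ near one, so $y$ is a direction.

By Theorem 1(a), for every law in $\operatorname{supp}\Pi\cap[P_0]$ the operator $D_iW_iD_i-I$ is block diagonal and vanishes on $E_i^0$. Since $\mathcal H_i$ is infinite-dimensional, either $E_i^0\ne\{0\}$ or there are at least two nonzero blocks. Thus $W_i$ is confined to a proper affine subspace of $I+\mathcal S$. But perturbations $\Delta$ supported on $\mathcal H_i$ move $W_i$ through an open ball. This is a contradiction.

If $G$ has no edge, give the node marginals independent priors, the $j$th having an atom at each point of a countable dense subset of $[P_{0j}]$. This prior is strong hyper Markov. Its support is $[P_0]\cap\mathcal P_G$, which is open in $\mathcal P_G$. $\square$

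### H. Proof of Theorem 3

Proposition 1 shows that (c) implies (b). Clearly (b) implies (a) and (d).

By the Schur complement formula, $X_{ij}(P^t)=tH_{ij}+O(t^2)$ as $t\to0$. Under (a), $H_{ij}$ is therefore a direction for every edge. If $G$ is a tree and $\{i,j\}$ is an edge, no component of $G\setminus\{i,j\}$ is adjacent to both $i$ and $j$. In that case $X_{ij}(P^t)=tH_{ij}$ exactly, so (d) gives the same conclusion.

Assume (a), or assume that $G$ is a tree and (d) holds. Every node has a neighbor, and $H_{ij}$ has dense range because $H_{ji}$ is injective. Theorem 1 thus applies at every node.

Let $\Sigma(t)=(I+tH)^{-1}$. For every supported value of $t$, the operator
$$
D_i^{-1}\Sigma_{ii}(t)D_i^{-1}\tag{12}
$$
leaves each $E_i^\tau$ invariant and is the identity on $E_i^0$. These conditions are affine equations in its matrix entries. Since $H$ is compact, $\Sigma(t)$ is meromorphic on the complex plane. A meromorphic function with infinitely many zeros in a bounded set vanishes identically, so the conditions hold for all $t\in\Theta$.

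At $t=0$, (12) equals $D_i^{-2}$. Hence $D_i$ leaves each $E_i^\tau$ invariant and is the identity on $E_i^0$, and the same is then true of $\Sigma_{ii}(t)$. Theorem 1(b) now gives
$$
H_{ij}E_j^\tau\subset E_i^\tau\qquad(i\ne j,\ \tau\ge0).
$$
Next use the expansion
$$
\Sigma_{ii}(t)=I-tH_{ii}+t^2\sum_jH_{ji}^TH_{ji}+O(t^3).
$$
The linear term shows that $H_{ii}E_i^\tau\subset E_i^\tau$. The quadratic term shows that $\sum_j\|H_{ji}u\|^2=0$ for $u\in E_i^0$. Injectivity on an edge at $i$ then gives $E_i^0=\{0\}$. The spaces $E_i^\tau$, $\tau>0$, therefore form a splitting that $H$ respects. This is (c). $\square$

### I. Proof of Corollary 1

Marginalizing the kernels for $(\{1\},V)$ and $(\{2\},V)$ shows that a strong hyper Markov prior over $G$ induces one for $(f_1,f_2)$ over a single edge. Marginalization does not increase total variation distance, so it maps the support into the support. We may therefore assume that $p=2$.

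The family (3) has the form (2), with
$$
H_{12}=H_{21}=\operatorname{diag}(2^{-k}),\qquad H_{11}=vv^T,\quad v=(2^{-k})_{k\ge1},\qquad H_{22}=0 .
$$
Here $\|H\|\le\frac12+\frac13<1$, so $[-1,1]\subset\Theta$.

Suppose that $H$ respects a splitting, and take a nonzero block $\mathcal H_{1k}$. It is invariant under $H_{12}H_{21}$, which is diagonal with distinct entries. It is therefore spanned by finitely many coordinate vectors. But $H_{11}$ maps each coordinate vector to a nonzero multiple of $v$, and $v$ has infinitely many nonzero coordinates. Thus $\mathcal H_{1k}$ is not invariant under $H_{11}$, a contradiction. Condition (c) of Theorem 3 fails, and hence so does (d). $\square$
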